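\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}
\title{The Cost of Inversion in Generative Modelling\\ via Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber and Zamolodtchikov estimate a conditional distribution function at the rate $n^{-\beta/(2\beta+d)}$ with a view to inverse transform sampling. We study how far this rate carries over to the sampler, for smoothness $\beta>2$, bounded responses and a design density bounded above and below. The generalised inverse of their estimator is not uniformly consistent. If the estimator is replaced by an arbitrary linear smoother, or an arbitrary order-preserving regression method, the best rate is $n^{-2/(4+d)}$. At a fixed interior covariate value, the latter rate is minimax among all generators that commute with increasing transformations of the response. After averaging over the covariate, however, one such generator attains the original rate up to a logarithm. Finally, we find the minimax exponent at a fixed interior point for generators that never look at responses larger than their output. It is worse than the regression exponent exactly when $\beta<d$.
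\end{abstract}

\section{Introduction}

A conditional generative model is trained on covariate--response pairs and returns a synthetic response for a new covariate value. For a univariate response $Y$ there is a canonical construction. Let $F(t|x)=\PP\{Y\le t|X=x\}$ be the conditional cumulative distribution function (cdf), and evaluate its generalised inverse
\begin{equation}\label{eq.inverse}
F^{-1}(u|x)=\inf\{t:F(t|x)\ge u\}
\end{equation}
at a uniform random variable. Since $F(t|\cdot)$ is the regression function of $\one(Y\le t)$, one can run a regression method at every threshold $t$ and insert the result into \eqref{eq.inverse}.

Schmidt-Hieber and Zamolodtchikov \cite{SZ} analyse the regression step under a H\"older condition of order $\beta$ in $x\in[0,1]^d$ that is \emph{integrated over $t$}. They prove that a local polynomial estimator $\wh F$ attains the minimax $L^1$ rate $n^{-\beta/(2\beta+d)}$. The $L^1$ distance between two cdfs equals that between their inverses, so they read this as a rate for generative modelling. But $\wh F$ has negative weights and need not be a cdf. Applying \eqref{eq.inverse}, the only inverse defined in \cite{SZ}, produces a sample from the \emph{running maximum} of $\wh F$. Integrated smoothness permits a large error on a very short range of thresholds, and the running maximum prolongs that error.

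The theorems of \cite{SZ} concern $\wh F$ and are not affected by this observation. Moreover, monotone rearrangement \cite{DV,CFG09,CFG10} turns $\wh F$ into a rate optimal generator. Rearrangement does, however, give up two properties of \eqref{eq.inverse}. The first is \emph{equivariance} under increasing transformations of the response, a basic reason for working with quantiles \cite{Koenker}. The second is that \eqref{eq.inverse} is \emph{sequential}: whether the output is at most $t$ can be decided from the data censored at $t$. This is needed if the responses are lifetimes and the synthetic event has to be produced while the cohort is still being followed. The minimax theory for conditional distributions \cite{Pic,TY,PMK,KTG} takes the infimum over all estimators and does not measure the cost of either property.

We show that both properties can cost a power of $n$, and we determine the powers. The table lists the minimax rates for $\beta>2$ over the class of \cite{SZ} restricted to bounded responses. A star means that our upper and lower bounds differ by at most a factor $\log^2n$.
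\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
generators & risk averaged over $X$ & risk at an interior point\\ \hline
inverted linear or order-preserving rule & $n^{-2/(4+d)}$ & $n^{-2/(4+d)}$\\
equivariant & $n^{-\beta/(2\beta+d)}$ $(*)$ & $n^{-2/(4+d)}$\\
sequential, $\beta<d$ and $\beta<4$ & not determined & $n^{-2/(d+6-\beta)}$ $(*)$\\
sequential, $4\le\beta<d$ & not determined & $n^{-\beta/(\beta+2d)}$ $(*)$\\
sequential, $\beta=d$ & $n^{-1/3}$ $(*)$ & $n^{-1/3}$ $(*)$\\
sequential with $\beta>d$, or unrestricted & $n^{-\beta/(2\beta+d)}$ & $n^{-\beta/(2\beta+d)}$
\end{tabular}
\end{center}
For the inverted estimator of \cite{SZ} itself, the maximal averaged risk does not tend to zero. Section \ref{sec.setup} defines the risks and the classes of generators. Section \ref{sec.rates} states the upper and lower bounds and compares them with earlier work. Section \ref{sec.conclusion} lists the questions that remain. The proofs are in the appendix.

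\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the maximum norm, $B(x,h)$ for its closed balls and $\|\cdot\|_2$ for the Euclidean norm. For real $y$, let $y_+=y\vee0$ and $[y]=y_+\wedge1$. The smallest eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$. Multi-indices are denoted by $\alpha$, and derivatives act on the covariate. We abbreviate $F_t=F(t|\cdot)$ and $\nu f=\int f\,d\nu$.

\section{Problem setup}\label{sec.setup}

We observe an i.i.d.\ sample $S_n=\{(X_i,Y_i)\}_{i\le n}$ from the law $P$ of a pair $(X,Y)\in[0,1]^d\times[0,1]$, and write $X^n=(X_1,\dots,X_n)$.

\subsection{Model and loss}

A \emph{generator} is a measurable function $\Gamma(u,x)=\Gamma(u,x;S_n)\in[0,1]$. Its output at $x$ is $\Gamma(U,x)$, where $U$ is uniform on $(0,1)$ and independent of the sample. The risk at $x$ and the averaged risk are
\[
R_x(\Gamma,P)=\E\big|\Gamma(U,x)-F^{-1}(U|x)\big|,\qquad R(\Gamma,P)=\int R_x(\Gamma,P)\,dP_X(x).
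\]
The second is the risk of \cite{SZ}. Let $\wh G(t|x)=\PP\{\Gamma(U,x)\le t|S_n\}$ be the cdf of the output. Since $|y-y'|=\int|\one(y\le t)-\one(y'\le t)|\,dt$,
\begin{equation}\label{eq.loss}
R_x(\Gamma,P)\ge\E\int_0^1\big|\wh G(t|x)-F(t|x)\big|\,dt,
\end{equation}
with equality if $\Gamma$ is nondecreasing in $u$. Our lower bounds all hold for the right-hand side. They therefore do not depend on how the output is coupled with the response.

\subsection{Estimators and generators}

Let $\wh F(\cdot|x)$ be continuous, or a right-continuous step function. Its \emph{inverse} is the generator $\Gamma(u,x)=\inf\{t\in[0,1]:\wh F(t|x)\ge u\}$, with $\inf\emptyset=1$. For this generator,
\begin{equation}\label{eq.max}
\wh G(t|x)=\Big[\max_{0\le s\le t}\wh F(s|x)\Big],\qquad 0\le t<1.
\end{equation}
A \emph{regression rule} is a real measurable function $T(z)=T(z;x,X^n)$ of $z\in\{0,1\}^n$. It defines the estimator $\wh F(t|x)=T\big((\one(Y_i\le t))_{i\le n}\big)$, whose inverse we denote by $\Gamma_T$. The rule is \emph{linear} if $T(z)=W_0+\sum_{i=1}^nW_iz_i$, where the $W_i$ are arbitrary functions of $(x,X^n)$. It is \emph{order-preserving} if it is nondecreasing in every $z_i$. The latter holds exactly when $\wh F(\cdot|x)$ is nondecreasing for every sample.

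\begin{definition}
A generator is \emph{equivariant} if replacing all $Y_i$ by $\psi(Y_i)$ replaces $\Gamma$ by $\psi(\Gamma)$, for every increasing homeomorphism $\psi$ of $[0,1]$. It is \emph{sequential} if, for every $t$, the event $\{\Gamma(u,x)\le t\}$ depends on the sample only through $X^n$ and the responses censored at $t$. Censoring replaces each $Y_i>t$ by $\infty$.
\end{definition}

For every regression rule $T$, the generator $\Gamma_T$ has both properties.

Two linear rules will be used. Let $\ell$ be an integer, $0<h\le1/2$ and $V(v)=(v^\alpha/\alpha!)_{|\alpha|\le\ell}$. Put $V_i=V((X_i-x)/h)\one(X_i\in B(x,h))$ and
\begin{equation}\label{eq.LP}
D_n=\frac1{nh^d}\sum_{i=1}^nV_iV_i^T,\qquad W_i=\frac{V(0)^TD_n^{-1}V_i}{nh^d},\qquad \wh F_{\rm LP}(t|x)=\sum_{i=1}^nW_i\one(Y_i\le t).
\end{equation}
Let $D=\int_{[0,1]^d}VV^T$ and let $\ul p$ be a lower bound for the design density. If the threshold condition $\lambda_1(D_n)\ge\ul p\lambda_1(D)/2$ fails, set $\wh F_{\rm LP}(t|x)=\one(t\ge0)$ instead. This is the estimator of \cite{SZ}.

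The second rule has nonnegative weights. Let $x'$ be the Euclidean projection of $x$ onto $[h,1-h]^d$, and consider the $2^d$ open cubes of side $h$ with vertex $x'$. If all of them contain design points, then $x'$ is a convex combination of the $2^d$ within-cube means, because a point from each orthant cannot be strictly separated from $x'$. Choose the coefficients of smallest Euclidean norm, and spread each evenly over the design points in its cube. The resulting weights satisfy
\[
W_i^+\ge0,\qquad \sum_iW_i^+=1,\qquad \sum_iW_i^+X_i=x'.
\]
If a cube is empty, put $W_i^+=1/n$. Let $T^+(z)=\sum_iW_i^+z_i$.

\subsection{Smoothness assumptions}

Throughout, $\beta=\ell+\gamma>2$ with integer $\ell$ and $\gamma\in(0,1]$. We also fix $K>0$ and $0<\ul p\le1\le\ol p<\infty$.

\begin{definition}\label{def.class}
The class $\mP=\mP(K,\beta,\ul p,\ol p)$ consists of the laws on $[0,1]^d\times[0,1]$ such that $Y$ is atomless, $X$ has a density with values in $[\ul p,\ol p]$, every $F_t$ is $\ell$ times continuously differentiable, and
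\begin{equation}\label{eq.smooth}
\int_0^1\big|\partial^\alpha F(t|x)-\partial^\alpha F(t|y)\big|\,dt\le K\|x-y\|^\gamma\qquad\text{for } |\alpha|=\ell,\ x,y\in[0,1]^d.
\end{equation}
\end{definition}

This is the class of \cite{SZ}, with boundedness in place of the moment condition. Below, $x_0\in(0,1)^d$ is fixed. The constants $c,C>0$ depend only on $K,\beta,d,\ul p,\ol p$. All bounds hold for $n\ge n_0$, where $n_0$ may also depend on $x_0$.

\section{Rates of convergence}\label{sec.rates}

We first construct generators and then prove that they cannot be improved within their classes. Put
\[
\varepsilon_n=n^{-\beta/(2\beta+d)},\qquad
\rho_n=\begin{cases}
n^{-2/(d+6-\beta)}&\text{if }\beta<d\text{ and }\beta<4,\\
n^{-\beta/(\beta+2d)}&\text{if }4\le\beta<d,\\
\varepsilon_n&\text{if }\beta\ge d.
\end{cases}
\]
For $\beta<d$, the rate $\rho_n$ is polynomially slower than $\varepsilon_n$ and polynomially faster than $n^{-2/(4+d)}$.

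\subsection{Upper bounds}

We begin with two benchmarks that adapt known constructions to $\mP$.

\begin{proposition}\label{prop.bench}
\begin{enumerate}
\item[(i)] With $h=n^{-1/(2\beta+d)}$, the rearranged generator $\Gamma(u,x)=\int_0^1\one(\wh F_{\rm LP}(t|x)<u)\,dt$ satisfies $R_x(\Gamma,P)\le C\varepsilon_n$ for all $x\in[0,1]^d$ and $P\in\mP$.
\item[(ii)] With $h=n^{-1/(4+d)}$, both $R(\Gamma_{T^+},P)$ and $R_{x_0}(\Gamma_{T^+},P)$ are at most $Cn^{-2/(4+d)}$ for all $P\in\mP$.
\end{enumerate}
\end{proposition}

No generator beats $\varepsilon_n$ for either risk. Indeed, $\mP$ contains laws with $F_t=f$ for $t\in[1/4,3/4]$, where $f$ ranges over a H\"older ball around $1/2$. The classical lower bounds for binary regression \cite{Stone80,Stone82} then apply to the estimator $2\int_{1/4}^{3/4}\wh G(t|x)\,dt$ of $f(x)$.

The rule $T^+$ is linear and order-preserving, so its inverse belongs to every class that we consider. The next result improves on it while retaining one of the two properties of \eqref{eq.inverse}.

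\begin{theorem}\label{th.upper}
\begin{enumerate}
\item[(i)] There is an equivariant generator with $\sup_{P\in\mP}R(\Gamma,P)\le C\varepsilon_n\log n$.
\item[(ii)] There is a sequential generator with
\[
\sup_{P\in\mP}R_{x_0}(\Gamma,P)\le\begin{cases}C\rho_n&\text{if }\beta>d,\\ C\rho_n\log^2n&\text{if }\beta\le d.\end{cases}
\]
If $\beta\ge d$, this bound holds uniformly over $x_0\in[0,1]^d$, and hence for $R$.
\end{enumerate}
\end{theorem}

The generator in (i) monotonises local polynomial fits against the least favourable weighting of the ranks. The generator in (ii) inverts a multiscale estimator in which more recent responses are smoothed with smaller covariate bandwidths. Its weights are lowered slightly, so that it rarely overshoots.

Several ingredients come from earlier work. The generator in Proposition \ref{prop.bench}(i) is the inversion by rearrangement of \cite{DV,CFG10}, and \cite{CFG09} shows that rearrangement does not increase $L^p$ errors. The distribution theory in \cite{DV,CFG10} is developed under positive conditional densities, whereas our examples have a gap between two modes. The rule $T^+$ is a variant of the adjusted Nadaraya--Watson estimator of \cite{HWY}. Smoothing in both variables is used in \cite{YJ}, and multiscale expansions in the response are used in \cite{TY}. Lemma \ref{lem.pairs} below is a continuous version of the pair tests for monotonicity in property testing \cite{EKKRV}. For unrestricted generators, \cite{PMK} notes that generation and estimation have the same minimax risk, and finds the rate for $\beta\le1$, multivariate responses and arbitrary designs. We are not aware of earlier minimax rates for equivariant or sequential generators.

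\subsection{Lower bounds}

The first result shows that the upper bound of \cite{SZ} does not pass from their estimator to its inverse.

\begin{theorem}\label{th.example}
Let $\Gamma_n$ be the inverse of $\wh F_{\rm LP}$ with $h=n^{-1/(2\beta+d)}$.
\begin{enumerate}
\item[(i)] We have $\sup_{P\in\mP}R(\Gamma_n,P)\ge c$.
\item[(ii)] Over the laws in $\mP$ whose conditional densities are bounded by $4$, the supremum is at least $c\sqrt{\varepsilon_n}$.
\item[(iii)] For every sequence $\delta_n\to0$, there is a single $P\in\mP$ with $R(\Gamma_n,P)\ge\delta_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

One might try to choose better weights, or a nonlinear method that never violates monotonicity. Neither can exploit more than two derivatives.

\begin{theorem}\label{th.rules}
Every regression rule $T$ that is linear or order-preserving satisfies
\[
\sup_{P\in\mP}R(\Gamma_T,P)\ge cn^{-2/(4+d)}.
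\]
\end{theorem}

For rules that are both linear and order-preserving, this is the classical saturation of positive linear operators \cite{Korovkin}. Theorem \ref{th.rules} needs only one of the two assumptions. It covers signed smoothers, such as higher-order kernels and kernel ridge regression with tuning that does not use the responses. It also covers nonlinear methods such as isotonic distributional regression \cite{HZG}. The order-preserving case holds already when every $F_t$ is a quadratic polynomial. It is a statistical counterpart of the accuracy barrier for monotone difference schemes \cite{HHL}.

At a fixed covariate value, equivariance alone forces the same rate.

\begin{theorem}\label{th.equivariant}
Every equivariant generator satisfies $\sup_{P\in\mP}R_{x_0}(\Gamma,P)\ge cn^{-2/(4+d)}$.
\end{theorem}

This applies to $\Gamma_T$ for every regression rule, including local logistic regression \cite{HWY} and neural networks fitted threshold by threshold. It continues to apply after any tuning or monotonisation that uses the responses only through their ranks. By Theorem \ref{th.upper}(i), the statement is false for the averaged risk.

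The proof uses a dip of depth $a$ and radius about $\sqrt a$ in $F_t$. Such a dip is statistically invisible if $a$ is a small multiple of $n^{-2/(4+d)}$. Condition \eqref{eq.smooth} permits it on a short range of thresholds. Afterwards $F_t$ can increase to a parabola through the bottom of the dip, and it can stay there indefinitely.

A sequential generator can use the fact that the dip is short-lived. If the dip has radius $r$ and forms over a range of thresholds of length and mass $s$, then the constraints are
\begin{equation}\label{eq.constraints}
a\le s,\qquad a\lesssim r^2,\qquad as\lesssim r^\beta,\qquad na^2r^d\lesssim s.
\end{equation}
The largest $a$ that they allow is of order $\rho_n$.

\begin{theorem}\label{th.sequential}
Every sequential generator satisfies $\sup_{P\in\mP}R_{x_0}(\Gamma,P)\ge c\rho_n$.
\end{theorem}

Together with the upper bounds, these results give the table in the introduction. For example, if $d=6$ and $\beta=4$, the minimax exponents at $x_0$ are $1/5$ for equivariant generators, $1/4$ for sequential generators and $2/7$ without restriction.

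\section{Conclusion}\label{sec.conclusion}

Under integrated smoothness of order $\beta>2$, the way an estimated cdf is inverted determines the rate of the generator. Rearrangement preserves the regression rate. At a fixed covariate value, no equivariant generator attains that rate, and no sequential generator attains it if $\beta<d$. We have not determined the averaged minimax risk of sequential generators for $\beta<d$. The same question is open for $\Gamma_T$ when $T$ is neither linear nor order-preserving. We also do not know whether the logarithms in Theorem \ref{th.upper} are needed.

\appendix
\section{Proofs}

\noindent\textbf{Additional notation.} We write $|\nu|$ for the total variation norm of a signed measure, $|A|$ for the Lebesgue measure of a set, and $\delta_x$ for a point mass. Constants may change from line to line.

\subsection{Proofs of the upper bounds}

\begin{lemma}\label{lem.bias}
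Let $P\in\mP$, $x\in[0,1]^d$, $h\le1$ and $0\le k\le\ell$. If a finite signed measure $\nu$ on $B(x,h)\cap[0,1]^d$ annihilates the polynomials of degree at most $k$, then
\[
\int_0^1|\nu F_t|\,dt\le C|\nu|h^{(k+1)\wedge\beta}.
\]
\end{lemma}

\begin{proof}
Let $q_t$ be the Taylor polynomial of $F_t$ of degree $\ell$ at $x$. The integral form of the remainder and \eqref{eq.smooth} give $\int_0^1|F_t(u)-q_t(u)|\,dt\le C\|u-x\|^\beta$. In particular, $\int_0^1\|q_t\|_{L^1([0,1]^d)}\,dt\le C$. Equivalence of norms on polynomials yields $\int_0^1|\partial^\alpha F_t(x)|\,dt\le C$ for $|\alpha|\le\ell$. Now apply $\nu$ to $F_t=q_t+(F_t-q_t)$. The terms of $q_t$ of degree at most $k$ drop out.
\end{proof}

\begin{lemma}\label{lem.noise}
For weights $W=(W_1,\dots,W_n)$ that depend only on the covariates,
\[
\E\Big(\sup_t\Big|\sum_iW_i\big(\one(Y_i\le t)-F_t(X_i)\big)\Big|\,\Big|\,X^n\Big)\le4\|W\|_2.
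\]
\end{lemma}

\begin{proof}
Symmetrisation with independent signs costs a factor $2$. Given the sample, the symmetrised supremum is at most the largest absolute partial sum of the signed weights, taken in the order of the $Y_i$. Doob's $L^2$ inequality bounds its mean by $2\|W\|_2$.
\end{proof}

Let $\Lambda$ be a probability measure on $B(x,h)\cap[0,1]^d$, possibly depending on $X^n$. Define $W_i^\Lambda$ by replacing $V(0)$ in \eqref{eq.LP} with $\int V((u-x)/h)\,\Lambda(du)$. By the definition of $D_n$, we have $\sum_iW_i^\Lambda q(X_i)=\Lambda q$ for every polynomial $q$ of degree at most $\ell$.

\begin{lemma}\label{lem.weights}
Let $x\in[0,1]^d$ and $h\le1/2$. Consider the event that the threshold condition holds, that $B(x,h)$ contains at most $2\ol pn(2h)^d$ design points, and that each cube defining $W^+$ contains at least $\ul pnh^d/2$. Its probability is at least $1-C/(nh^d)$. On this event, $W^+$ and every $W^\Lambda$ satisfy
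\[
\max_i|W_i|\le C/(nh^d),\qquad \sum_i|W_i|\le C.
\]
\end{lemma}

\begin{proof}
The set $B(x,h)\cap[0,1]^d$ contains a cube of side $h$ with vertex $x$. Reflecting coordinates conjugates $D$ by a diagonal sign matrix, so $\lambda_1(\E D_n)\ge\ul p\lambda_1(D)$. The entries of $D_n$ have variance at most $C/(nh^d)$. Chebyshev's inequality, applied to these entries and to the counts, gives the probability bound. The bounds on the weights follow from their definitions.
\end{proof}

Combining the three lemmas gives, for $y\in B(x,h)\cap[0,1]^d$,
\begin{equation}\label{eq.basic}
\E\int_0^1\Big|\Big[\sum_iW_i^{\delta_y}\one(Y_i\le t)\Big]-F(t|y)\Big|\,dt\le C\big(h^\beta+(nh^d)^{-1/2}\big).
\end{equation}
This holds whichever value in $[0,1]$ is used when the threshold condition fails.

\begin{proof}[Proof of Proposition \ref{prop.bench}]
Since $F^{-1}(u|x)=\int_0^1\one(F(t|x)<u)\,dt$, Fubini's theorem bounds the risk in (i) by the left-hand side of \eqref{eq.basic} with $y=x$.

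In (ii), the estimator is a cdf and \eqref{eq.loss} is an equality. Apply Lemma \ref{lem.bias} with $k=1$ to $\sum_iW_i^+\delta_{X_i}-\delta_{x'}$, and with $k=0$ to $\delta_{x'}-\delta_x$. With Lemmas \ref{lem.noise} and \ref{lem.weights}, this gives
\[
R_x(\Gamma_{T^+},P)\le C\big(h^2+\|x-x'\|+(nh^d)^{-1/2}\big).
\]
The middle term vanishes at $x_0$ for large $n$, and its $P_X$-average is at most $Ch^2$.
\end{proof}

\begin{lemma}\label{lem.pairs}
Let $b\colon[0,1]\to[0,1]$ be measurable, with nondecreasing rearrangement $b^*$. For every $\delta>0$,
\[
\int_0^1|b-b^*|\le4\delta+8\iint_{s<t}\frac{(b(s)-b(t))_+}{t-s+\delta}\,ds\,dt.
\]
\end{lemma}

\begin{proof}
By integration over level sets, it suffices to treat $b=\one_A$. Let $z$ minimise $m(z)=|A\cap[0,z]|+|A^c\cap[z,1]|$. Both $b$ and $b^*$ are within $L^1$ distance $m(z)$ of $\one_{[z,1]}$. Minimality implies $|A^c\cap[s,z]|\ge(z-s)/2$ for $s<z$. Hence
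\[
\int_s^z\frac{\one_{A^c}(t)}{t-s+\delta}\,dt\ge\frac14\qquad\text{for }s\le z-\delta.
\]
Integrating over $s\in A$ bounds $|A\cap[0,z]|$ by $\delta$ plus four times the double integral over $s<t<z$. In the same way, $|A^c\cap[z,1]|$ is at most $\delta$ plus four times the double integral over $z<s<t$. Add the two bounds and multiply by $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.upper}(i)]
Choose $h\asymp n^{-1/(2\beta+d)}$ with $1/(2h)$ an integer, and split $[0,1]^d$ into cubes of side $2h$. We construct the generator on one cube $Q$. Let $N$ be the number of design points in $Q$, and let $\pi$ be the law of $X$ given $X\in Q$. Write $\|\cdot\|_Q$ for the $L^1$ norm under the uniform law on $Q$. It agrees with the $L^1(\pi)$ norm up to the factor $\ol p/\ul p$.

For $y\in Q$, let $\wh q_t(y)$ be the estimator in \eqref{eq.basic}, with $x$ the centre of $Q$. Put $\wh q_t=0$ if the threshold condition fails. Each $\wh q_t$ has the form $[q]$ for a polynomial $q$ of degree at most $\ell$. Let $\mathcal A_k$ consist of the intersections of $k$ sets $\{q>0\}$ with such $q$. Define the lack of fit
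\[
\wh e_t=\sup_{A\in\mathcal A_3}\frac1N\Big|\sum_{i:X_i\in A\cap Q}\big(\one(Y_i\le t)-\wh q_t(X_i)\big)\Big|.
\]
Let $\Delta$ be the largest difference between the empirical and the true conditional probability, given $X\in Q$, of a set $A\times[0,t]$ with $A\in\mathcal A_4$. If $N=0$, put $\wh e_t=0$ and $\Delta=1$. These sets form a Vapnik--Chervonenkis class, so $\E(\Delta|N)\le CN^{-1/2}$; see \cite[Sections 2.6 and 2.14]{VW}. By Lemma \ref{lem.weights}, $\E\Delta\le C\varepsilon_n$.

For $A\in\mathcal A_3$, the function $\one_A\wh q_t$ is an average of indicators of sets in $\mathcal A_4$. Hence
\begin{equation}\label{eq.e}
\wh e_t\le\pi|\wh q_t-F_t|+2\Delta.
\end{equation}
Let $s<t$. The set $\{\wh q_s>\wh q_t\}$ belongs to $\mathcal A_3$, and $\one(Y_i\le s)\le\one(Y_i\le t)$. So the empirical mean of $(\wh q_s-\wh q_t)_+$ on $Q$ is at most $\wh e_s+\wh e_t$. Since $(\wh q_s-\wh q_t)_+=\int_0^1\one(\wh q_s>z>\wh q_t)\,dz$, it follows that
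\begin{equation}\label{eq.pair}
\|(\wh q_s-\wh q_t)_+\|_Q\le(\ol p/\ul p)(\wh e_s+\wh e_t+\Delta).
\end{equation}

Let $k(t)$ be the number of distinct responses that are at most $t$. Then $(\wh q_t,\wh e_t)=(q_{k(t)},e_{k(t)})$ for a finite sequence $(q_k,e_k)$ that depends only on the covariates and the ranks. Let $\mathcal G$ be the convex set of sequences $g_0\le g_1\le\cdots$, of the same length, of measurable functions $Q\to[0,1]$. With $L=16(\ol p/\ul p)\log(n+1)$, we claim that
\begin{equation}\label{eq.minimax}
\inf_{g\in\mathcal G}\max_k\big(\|g_k-q_k\|_Q-Le_k\big)\le L\Delta+4/n.
\end{equation}
Let $(\nu_k)$ be a strictly positive probability vector. Split $[0,1]$ into consecutive intervals $J_k$ of lengths $\nu_k$. For $y\in Q$, let $b_y=q_k(y)$ on $J_k$, and let $g_k(y)$ be the mean of $b_y^*$ over $J_k$. Then $g\in\mathcal G$. Apply Lemma \ref{lem.pairs} with $\delta=1/n$, average over $y$ and use \eqref{eq.pair}. The kernel $1/(t-s+\delta)$ has integral at most $\log(n+1)$ in either variable, so
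\[
\sum_k\nu_k\|g_k-q_k\|_Q\le4/n+L\sum_k\nu_ke_k+L\Delta.
\]
The function $\sum_k\nu_k(\|g_k-q_k\|_Q-Le_k)$ is bounded, convex in $g$ and linear in $\nu$. Its infimum over $g$ is continuous in $\nu$, and is thus at most $L\Delta+4/n$ on the whole simplex. The minimax theorem gives \eqref{eq.minimax}.

In a fixed countable dense subset of $\mathcal G$, choose the first $g$ that is within $1/n$ of the infimum in \eqref{eq.minimax}. For $x\in Q$, let $\Gamma$ be the inverse of $t\mapsto g_{k(t)}(x)$. It is equivariant, because $g$ depends only on covariates and ranks. Moreover, $\wh G(t|x)=g_{k(t)}(x)$ for $0\le t<1$. By \eqref{eq.e} and \eqref{eq.minimax},
\[
\pi|g_{k(t)}-F_t|\le CL\big(\pi|\wh q_t-F_t|+\Delta\big)+C/n.
\]
Integrate over $t$, take expectations, use \eqref{eq.basic} and average over the cubes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.upper}(ii)]
\emph{Parameters.} Let $a=\rho_n$ and $s_j=2^{-j}$, and choose $J$ with $a\le s_J<2a$. If $\beta<d\wedge4$, put $r=\sqrt a$ and $\Lambda=\sum_iW_i^+\delta_{X_i}$, with the weights computed at $x_0$ with bandwidth $r$. Otherwise put $r=0$ and $\Lambda=\delta_{x_0}$. For $0\le j\le J$, set
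\[
a_j=a\,s_j^{(\beta-d)_+/(2\beta+d)},\qquad h_j=r\vee(a_js_j)^{1/\beta},\qquad \theta_j=a_j/s_j\le1.
\]
These choices satisfy
\begin{equation}\label{eq.balance}
s_j\le na_j^2h_j^d.
\end{equation}
For $\beta\ge d$, this is an equality. For $4\le\beta<d$, we have $s_j/h_j^d\le a^{1-2d/\beta}=na^2$. For $\beta<d\wedge4$, the ratio $s/(r\vee(as)^{1/\beta})^d$ is largest at $s=a^{\beta/2-1}$, where it equals $a^{(\beta-2-d)/2}=na^2$. In this last case, $h_J=r$ for large $n$.

Let $W_{ji}=W_i^+$ if $h_j=r$. Otherwise let $W_{ji}=W_i^\Lambda$, computed at $x_0$ with bandwidth $h_j$. If the event of Lemma \ref{lem.weights} fails for some $h_j$, the generator outputs $1$. By \eqref{eq.balance}, this has probability at most $C\sum_ja_j$. From now on we condition on a design for which all these events hold.

\emph{The estimator.} With $c_0=1$ and $c_j=1/2$ for $j\ge1$, define the tent functions
\[
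\tau_j(v)=\frac{c_j}{s_j}\int_0^{s_j}\one(0<v-b\le s_j)\,db.
\]
They satisfy $\sum_{k\le j}\tau_k(v)=[v/s_j]$ for $v\le1$. Let $\Gamma$ be the inverse of
\[
\widetilde F(t)=\sum_{j=0}^J\sum_{i=1}^n\big(W_{ji}-\theta_j|W_{ji}|\big)\tau_j(t-Y_i),\qquad 0\le t\le1.
\]
It is sequential, since $\widetilde F$ is continuous and $\tau_j$ vanishes on $(-\infty,0]$.

We compare $\widetilde F$ with the nondecreasing function $\ol F(t)=s_J^{-1}\int_{t-s_J}^t\Lambda F_v\,dv$, which takes values in $[0,1]$. By Lemma \ref{lem.bias}, its $L^1$ distance from $F(\cdot|x_0)$ is at most $s_J+Cr^2\le Ca$. Put $M=\sup_t(\widetilde F-\ol F)_+(t)$. By \eqref{eq.max}, $\widetilde F-M\le\wh G\le\ol F+M$ on $[0,1)$. Therefore
\begin{equation}\label{eq.onesided}
\E\int_0^1|\wh G-\ol F|\le3\E M+\int_0^1(\ol F-\E\widetilde F).
\end{equation}

\emph{Bias.} Let $m_{j,t}(u)=\E(\tau_j(t-Y)|X=u)$. Then $\sum_{k\le j}m_{k,t}=s_j^{-1}\int_{t-s_j}^tF_v\,dv$, and in particular $\ol F(t)=\sum_j\Lambda m_{j,t}$. The measure $\nu_j=\sum_iW_{ji}\delta_{X_i}-\Lambda$ is zero if $h_j=r$. Otherwise Lemma \ref{lem.bias} applies to it with $k=\ell$. In both cases,
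\[
\sup_t|\nu_jm_{j,t}|\le\frac2{s_j}\int_0^1|\nu_jF_v|\,dv\le Ca_j.
\]
Lowering the weights at level $j$ changes the integral of $\widetilde F$ by at most $\theta_js_j\sum_i|W_{ji}|\le Ca_j$. So the last term in \eqref{eq.onesided} is at most $C\sum_ja_j$.

\emph{Overshoot.} Fix $j$. Let $\xi_i(v)=\one(0<v-Y_i\le s_j)$ and
\[
Z_j(v)=\sum_i\Big\{\big(W_{ji}-\theta_j|W_{ji}|\big)\xi_i(v)-W_{ji}\E\xi_i(v)\Big\},\qquad
M_j=\sup_{0\le t\le1}\Big(\frac1{s_j}\int_{t-s_j}^tZ_j\Big)_+.
\]
Then $M\le\sum_j(M_j+Ca_j)$. Let $w=C/(nh_j^d)$ be the bound on $|W_{ji}|$, and put $\lambda=\theta_j/(4w)$. The numbers $z_i=\lambda(W_{ji}-\theta_j|W_{ji}|)$ satisfy $|z_i|\le1$ and $z_i+z_i^2\le\lambda W_{ji}$. Since $\E e^{z_i\xi_i}\le\exp((z_i+z_i^2)\E\xi_i)$, independence gives $\E e^{\lambda Z_j(v)}\le1$. By Jensen's inequality,
\[
e^{\lambda M_j}\le1+\frac1{s_j}\int_{-1}^1e^{\lambda Z_j(v)}\,dv.
\]
Taking expectations and using \eqref{eq.balance}, we obtain
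\[
\E M_j\le\frac{\log(1+2/s_j)}\lambda\le\frac{C(j+1)s_j}{a_jnh_j^d}\le C(j+1)a_j.
\]
Altogether, $R_{x_0}(\Gamma,P)\le C\sum_{j\le J}(j+1)a_j$. This is at most $Ca$ if $\beta>d$, and at most $Ca\log^2n$ otherwise. The position of $x_0$ mattered only when $r>0$, to ensure that $x_0'=x_0$. Hence the bound is uniform in $x_0$ for $\beta\ge d$.
\end{proof}

\subsection{Proofs of the lower bounds}

In all constructions $X$ is uniform. We specify $F$ by \emph{knots} $0=t_0<\dots<t_M=1$ and smooth \emph{nodes} $0=f_0\le\dots\le f_M=1$. We set $F_{t_k}=f_k$ and interpolate linearly in $t$. Let
\[
|f|_\beta=\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^\gamma}.
\]
The resulting law has conditional densities, and it belongs to $\mP$ if
\begin{equation}\label{eq.criterion}
\sum_{k=1}^{M-1}(t_{k+1}-t_{k-1})|f_k|_\beta\le K.
\end{equation}
Since $\ell\ge2$, we have $|f|_\beta=0$ for every quadratic polynomial $f$. If $g$ is a fixed smooth function with bounded derivatives, then $|g((\cdot-z)/h)|_\beta\le Ch^{-\beta}$. We also use that $\chi^2(Q,Q')\le1/(2n)$ implies that the $n$-fold products are within total variation distance $1/2$; see \cite[Section 2.4]{Tsybakov}.

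\begin{proof}[Proof of Theorem \ref{th.example}]
Let $D_0=\int_{[-1,1]^d}VV^T$ and $\mathcal K(v)=V(0)^TD_0^{-1}V(v)\one(\|v\|\le1)$. Then $\int\mathcal K=1$ and, as $\ell\ge2$, $\int v_1^2\mathcal K(v)\,dv=0$. The first marginal of $\mathcal K$ is therefore negative on some subinterval of $(-1,1)$. Let $g$ be a nonzero smooth bump on that interval with values in $[0,1]$, extended with period $4$. By continuity, there are $c_0,z_0\in(0,1]$ such that
\[
\int\mathcal K(v)g(z+v_1)\,dv\le-c_0\qquad\text{for }z\in[-z_0,z_0]+4\mathbb Z.
\]
Put $g_h(u)=g(u_1/h)$. For $x\in[h,1-h]^d$ we have $\E D_n=D_0$, and $\lambda_1(D_0)\ge\lambda_1(D)$. Chebyshev's inequality for $D_n$ and for $(nh^d)^{-1}\sum_iV_i\one(Y_i\le t)$ gives
\[
\wh F_{\rm LP}(t|x)=\int\mathcal K(v)F(t|x+hv)\,dv+O_{\PP}\big((nh^d)^{-1/2}\big).
\]
The constants do not depend on $t$, $x$ or $F$.

Suppose now that, for constants $b,m,m'\ge0$,
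\begin{equation}\label{eq.block}
F_{t^*}=b+m(1-g_h)\ \text{ for some }t^*\le\tfrac14,\qquad F_t=b+m+m'\le\tfrac12\ \text{ for }t\in[\tfrac14,\tfrac34].
\end{equation}
Suppose also that $m'\le c_0m/4$ and that $m^2nh^d$ exceeds a large constant. The points $x\in[h,1-h]^d$ with $x_1/h\in[-z_0,z_0]+4\mathbb Z$ have measure at least $z_0/4$ for large $n$. At each of them, $\wh F_{\rm LP}(t^*|x)\ge b+m+c_0m/2$ with probability at least $1/2$. By \eqref{eq.max}, we then have $\wh G-F\ge c_0m/4$ on $[1/4,3/4]$. Hence $R(\Gamma_n,P)\ge cm$.

Take the knots $0,s,2s,3/4,1$ and the nodes $0,m(1-g_h),m,m,1$. Then \eqref{eq.block} holds with $b=m'=0$, and \eqref{eq.criterion} holds if $ms\le ch^\beta$. The choice $m=1/2$, $s=ch^\beta$ proves (i). The choice $m=s=ch^{\beta/2}$ proves (ii), because the densities are then at most $4$ and $m^2nh^d=c^2h^{-\beta}\to\infty$.

For (iii), let $m_k=(c_0/8)^k$ for $k\ge1$. Choose $n_k\uparrow\infty$, with bandwidths $h_k$, such that $m_k^2n_kh_k^d$ is large and $\delta_{n_k}\le cm_k$. Starting at $0$, place consecutive blocks of lengths $2s_k$. At the left end, midpoint and right end of block $k$, use the nodes
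\[
b_k,\qquad b_k+m_k(1-g_{h_k}),\qquad b_k+m_k,\qquad\text{where }b_k=\sum_{j<k}m_j.
\]
After the blocks, keep $F$ constant up to $3/4$, and then let it increase linearly to $1$. Choose the $s_k$ so small that $\sum_k2s_k\le1/4$ and $\sum_k2s_km_k|g_{h_k}|_\beta\le K$. This law lies in $\mP$. For $n=n_k$ it satisfies \eqref{eq.block} with $m=m_k$ and $m'=\sum_{j>k}m_j\le c_0m_k/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.rules} for order-preserving rules]
Let $\kappa=1/(24d)$. For $\theta\in[-2,2]^{d+2}$, put
\[
f_\theta(u)=\frac12+\kappa\Big(\theta_0+\sum_{j=1}^d\theta_ju_j+\theta_{d+1}\|u\|_2^2\Big)\in[\tfrac14,\tfrac34].
\]
The law with knots $0,1/4,3/4,1$ and nodes $0,f_\theta,f_\theta,1$ lies in $\mP$. Let $\PP_f$ denote the model in which, given $X^n$, the arguments $z_i$ of $T$ are independent Bernoulli variables with means $f(X_i)$. Put $e(\theta,x)=\E_{f_\theta}|[T]-f_\theta(x)|$, and let $R^*$ be the maximal averaged risk. Since $T$ is order-preserving, $\wh G=[T]$ on $[1/4,3/4]$. Thus $\int e(\theta,x)\,dx\le2R^*$.

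Fix $x$, $\theta\in[-1,1]^{d+2}$ and $r\le1$. Let $f=f_\theta$, $a=\kappa r^2/(2d)$ and
\[
g(u)=f(u)+\frac\kappa{2d}\big(\|u-x\|_2^2-r^2\big).
\]
Then $g(x)=f(x)-a$. Also $g=f_{\theta+\vartheta(x)}$, where $\vartheta(x)\in[-1,1]^{d+2}$ does not depend on $\theta$. The function $f\wedge g$ differs from $f$ by at most $a$, and only on $B(x,r)$. For one observation, the $\chi^2$ divergence between the corresponding models is at most $Ca^2r^d$. This is at most $1/(2n)$ for $r=cn^{-1/(4+d)}$.

The event $A=\{[T]\ge f(x)-a/2\}$ is increasing in $z$, so
\[
\PP_g(A)\ge\PP_{f\wedge g}(A)\ge\PP_f(A)-\tfrac12.
\]
Hence $e(\theta,x)+e(\theta+\vartheta(x),x)\ge(a/2)(\PP_f(A^c)+\PP_g(A))\ge a/4$. Integrate over $\theta\in[-1,1]^{d+2}$, and bound each term by the integral of $e(\cdot,x)$ over $[-2,2]^{d+2}$. Integrating also over $x$ gives $4^{d+3}R^*\ge2^da$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.rules} for linear rules]
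Let $r=n^{-1/(4+d)}$. Suppose that, along a subsequence, there are linear rules with maximal averaged risk at most $\delta=\delta(n)$, where $0<\delta=o(r^2)$. Evaluate the weights at an independent uniform point $X$, and put
\[
\mu=\sum_{i=1}^nW_i\delta_{X_i},\qquad S=\sum_{i=1}^nW_i,\qquad \sigma^2=\sum_{i=1}^nW_i^2.
\]
The joint law of these quantities and $X$ does not depend on $F$. All $O_{\PP}$ terms below are uniform in the choice of $F$. We show that $\mu$ puts mass at least $1-o_{\PP}(1)$ on a cube of side $r$, and that $\sigma$ is too small for this.

Say that $F$ has a \emph{plateau} $f$ at $t^*$ if $F_t=f$ for $t\in[t^*,t^*+1/5]$ and $1/4\le f\le3/4$. Almost surely no response falls in this interval. So \eqref{eq.loss}, \eqref{eq.max} and Markov's inequality give, for laws in $\mP$,
\begin{equation}\label{eq.plateau}
\max_{t\le t^*}\wh F(t|X)=f(X)+O_{\PP}(\delta).
\end{equation}

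\emph{Step 1: size of the weights.} Let $Y$ be independent of the covariate and uniform on $[0,\frac15]\cup[\frac25,\frac35]\cup[\frac45,1]$. There are plateaus $1/3$ and $2/3$. Applying \eqref{eq.plateau} to both shows that
\[
Z:=\max_{2/5\le t\le3/5}\wh F(t|X)=\tfrac23+O_{\PP}(\delta).
\]
Let $\zeta_i$ be $1$, $0$ or $-1$ according as $Y_i$ lies in the first, second or third interval, and put $H=\sum_iW_i\zeta_i$. Condition on the covariates, and on the indices and values of the responses in the second interval. Then $Z$ is a constant plus $H/2$, and $H$ is symmetric. Therefore
\[
\PP\{|H|\ge2\lambda\}\le2\,\PP\{|Z-\tfrac23|\ge\lambda\}\qquad\text{for all }\lambda>0,
\]
and $H=O_{\PP}(\delta)$. Given the covariates, $\E H^2=2\sigma^2/3$ and $\E H^4\le3(\E H^2)^2$. By the Paley--Zygmund inequality, $|H|\ge c\sigma$ with conditional probability at least $c$. Thus $\sigma=O_{\PP}(\delta)$.

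By Lemma \ref{lem.noise}, we may now replace $\wh F(t|X)$ in \eqref{eq.plateau} with $W_0+\mu F_t$. For the law above, this gives $W_0+kS_+/3=k/3+O_{\PP}(\delta)$ for $k=1,2$. Hence $W_0=O_{\PP}(\delta)$ and $S=1+O_{\PP}(\delta)$. For every law in $\mP$ with uniform design and a plateau $f$ at $t^*$, we conclude that
\begin{equation}\label{eq.plateau2}
\sup_{t\le t^*}\mu F_t=f(X)+O_{\PP}(\delta).
\end{equation}

\emph{Step 2: second moment.} Let $q$ be a monomial of degree at most two. Use the knots $0,1/4,3/4,1$ and the nodes $0,f,f,1$, with $f=1/2\pm q/4$. By \eqref{eq.plateau2}, $\mu f\le f(X)+O_{\PP}(\delta)$ for both signs. So $\mu q=q(X)+O_{\PP}(\delta)$, and expanding the square gives
\begin{equation}\label{eq.moment}
\int\|u-X\|_2^2\,\mu(du)=O_{\PP}(\delta).
\end{equation}

\emph{Step 3: near positivity.} Let $A_1\supset\dots\supset A_M$ be finite unions of boxes, where $M$ is arbitrary. Let $g_k$ be the convolution of $\one_{A_k}$ with a smooth probability density, the same for all $k$. If its support is small enough, then $g_k(X_i)=\one_{A_k}(X_i)$ for all $i,k$ with probability at least $1-1/n$. Take the knots $0,s,\dots,(M+1)s,3/4,1$ and the nodes
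\[
0,\ \tfrac12(1-g_1),\ \dots,\ \tfrac12(1-g_M),\ \tfrac12,\ \tfrac12,\ 1.
\]
For small $s$, \eqref{eq.criterion} holds and there is a plateau $1/2$. So \eqref{eq.plateau2} gives
\begin{equation}\label{eq.chain}
\max_k\big(-\mu(A_k)\big)_+=O_{\PP}(\delta).
\end{equation}
The bound is uniform over the chain. It therefore also holds for a random chain that is independent of $(X,X^n)$.

Apply \eqref{eq.chain} to the $2d$ chains of coordinate half-spaces defined by a grid. Take the grid so fine that, with probability at least $1-1/n$, it separates all design points in every coordinate. It follows that, for some nonnegative $\lambda=O_{\PP}(\delta)$, every coordinate half-space has $\mu$-measure at least $-\lambda$.

\emph{Step 4: concentration on slabs.} Let $m_{j,\pm}(b)=\mu\{u:\pm(u_j-X_{(j)})>b\}$, where $X_{(j)}$ is the $j$-th coordinate of $X$. The left-hand side of \eqref{eq.moment} equals $\sum_{j,\pm}\int_0^12b\,m_{j,\pm}(b)\,db$. Since $m_{j,\pm}\ge-\lambda$,
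\[
\int_0^1b\,\big(m_{j,\pm}(b)\big)_+\,db=O_{\PP}(\delta)=o_{\PP}(r^2).
\]
Take a grid of mesh $r$ with an independent uniform shift, and let $I=I_1\times\dots\times I_d$ be the cell containing $X$. Given $(X,X^n)$, each distance $b_{j,\pm}$ from $X$ to a face of $I$ is uniform on $[0,r]$. Fix $\eta\in(0,1)$. The conditional mean of $(m_{j,\pm}(b_{j,\pm}))_+\one(b_{j,\pm}\ge\eta r)$ is at most $1/(\eta r^2)$ times the last integral, so it is $o_{\PP}(1)$. Moreover, $\PP\{b_{j,\pm}<\eta r\}=\eta$. As $\eta$ is arbitrary, the sets $B_j=\{u:u_j\notin I_j\}$ satisfy $\mu(B_j)\le o_{\PP}(1)$.

\emph{Step 5: concentration on the cell.} Since $\mu$ is signed, the union bound needs justification. With $B_{<j}=\bigcup_{i<j}B_i$,
\[
\mu(I^c)=\sum_j\mu(B_j)-\sum_{j\ge2}\mu(B_j\cap B_{<j}).
\]
Fix $j\ge2$. Let $A$ be a random union of grid slabs in direction $j$. Let $A'$ be a random union of the cylinders over the grid cells in the first $j-1$ coordinates. Each slab and each cylinder is included independently with probability $1/2$.

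Condition on $(X,X^n)$ and the grid. With probability $1/4$, neither $A$ nor $A'$ contains $X$. Given this event, $\mu(B_j\cap A')$ is symmetric about $\mu(B_j\cap B_{<j})/2$. Given also $A'$, the variable $\mu(A\cap A')$ is symmetric about $\mu(B_j\cap A')/2$. So, with conditional probability at least $1/16$,
\[
\mu(A\cap A')\le\mu(B_j\cap B_{<j})/4.
\]
Applying \eqref{eq.chain} to the single set $A\cap A'$ yields $\mu(B_j\cap B_{<j})\ge-O_{\PP}(\delta)$. Therefore
\[
\mu(I)=S-\mu(I^c)\ge1-o_{\PP}(1).
\]
But $I$ contains $O_{\PP}(nr^d)=O_{\PP}(r^{-4})$ design points. The Cauchy--Schwarz inequality gives $\mu(I)\le\sigma\,O_{\PP}(r^{-2})=o_{\PP}(1)$, a contradiction.
\end{proof}

The last two proofs use the same pair of functions. Fix a smooth $\phi_0\colon\RR^d\to[0,1]$ that equals $1$ on the Euclidean unit ball and vanishes outside $[-2,2]^d$. For $\kappa=1/(24d)$ and $0<a\le\kappa r^2$, put
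\[
\phi(u)=a\,\phi_0\Big(\frac{u-x_0}r\Big),\qquad q(u)=\kappa\|u-x_0\|_2^2-a.
\]
On $[0,1]^d$ these functions satisfy
\begin{equation}\label{eq.dip}
0\le q+\phi\le\tfrac1{24},\qquad q(x_0)=-a,\qquad|\phi|_\beta\le Car^{-\beta},\qquad\int\phi^2\le4^da^2r^d.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th.equivariant}]
Let $a=\kappa r^2$. Define two laws with knots $0,\frac15,\dots,\frac45,1$ and nodes
\begin{align*}
Q_0&:\quad0,\ \tfrac12,\ \tfrac12,\ \tfrac12+q+\phi,\ \tfrac12+q+\phi,\ 1,\\
Q_1&:\quad0,\ \tfrac12-\phi,\ \tfrac12-\phi,\ \tfrac12+q,\ \tfrac12+q,\ 1.
\end{align*}
The nodes are ordered by \eqref{eq.dip}. The two laws agree on the three middle intervals. Their conditional masses on the first and last intervals differ by $\phi$, and under $Q_0$ these masses are at least $1/4$. So $\chi^2(Q_1,Q_0)\le Ca^2r^d\le1/(2n)$ for $r=cn^{-1/(4+d)}$.

Let $P_0$ have the nodes of $Q_0$ and the knots $0,s,1-3s,1-2s,1-s,1$. Let $P_1$ have the nodes of $Q_1$ and the knots $0,s,2s,3s,1-s,1$. In both laws, every node containing $\phi$ has neighbouring knots at distance $s$. By \eqref{eq.criterion}, $P_0,P_1\in\mP$ for sufficiently small $s\le1/8$. Let $\psi_j$ be the piecewise linear homeomorphism that maps the knots of $Q_j$ to those of $P_j$. Applying $\psi_j$ to the responses turns a sample from $Q_j$ into one from $P_j$. By equivariance, it turns $\wh G(t|x_0)$ into $\wh G(\psi_j^{-1}(t)|x_0)$.

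Consider the event $A=\{\wh G(\frac12|x_0)\ge\frac12-\frac a2\}$ for the untransformed sample. On $A^c$, the output cdf is below $\frac12-\frac a2$ on $[\frac15,\frac25]$. The image of this interval under $\psi_0$ has length at least $1/2$, and there $P_0$ has $F(t|x_0)=\frac12$. On $A$, the output cdf is at least $\frac12-\frac a2$ on $[\frac35,\frac45]$. The image of this interval under $\psi_1$ has length at least $1/2$, and there $P_1$ has $F(t|x_0)=\frac12-a$. By \eqref{eq.loss},
\[
R_{x_0}(\Gamma,P_0)+R_{x_0}(\Gamma,P_1)\ge\frac a4\big(Q_0^{\otimes n}(A^c)+Q_1^{\otimes n}(A)\big)\ge\frac a8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.sequential}]
Let $a=c_1\rho_n$. Put $s=1/8$ if $\beta\ge d$, and $s=a^{(\beta\wedge4)/2-1}$ if $\beta<d$. For large $n$ we have $a\le s\le1/8$. Let $r=C_1(a^{1/2}\vee(as)^{1/\beta})$, with $C_1$ so large that $a\le\kappa r^2$ and $2s|\phi|_\beta\le K$. Up to a constant, $a^2r^d/s$ equals
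\[
a^{(d+6-\beta)/2},\qquad a^{1+2d/\beta},\qquad a^{2+d/\beta}
\]
in the three cases defining $\rho_n$. Hence $na^2r^d/s$ is arbitrarily small when $c_1$ is small, in line with \eqref{eq.constraints}.

Under $P_0$, let $Y$ be uniform and independent of $X$. For $v\in[1/4,3/8]$, let $P_v$ have the knots $0,v-s,v,v+s,3/4,1$ and the nodes
\[
0,\quad v-s,\quad v-\phi,\quad v+q,\quad v+q,\quad1.
\]
The nodes are ordered by \eqref{eq.dip} and $a\le s$. By \eqref{eq.criterion}, $P_v\in\mP$.

Now censor the responses at $v$. The conditional densities under $P_v$ and $P_0$ agree on $[0,v-s]$ and differ by $\phi/s$ on $[v-s,v]$. The censoring probabilities differ by $\phi$. So the $\chi^2$ divergence between the censored laws is
\[
\Big(\frac1s+\frac1{1-v}\Big)\int\phi^2\le\frac1{2n}
\]
for small $c_1$. Since $\Gamma$ is sequential, the event $A_v=\{\wh G(v|x_0)\ge v-a/2\}$ depends only on the censored sample. Thus $P_0^{\otimes n}(A_v)\le P_v^{\otimes n}(A_v)+1/2$.

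Let $R^*$ be the maximal risk at $x_0$. Under $P_v$, we have $F(t|x_0)=v-a$ on $[1/2,3/4]$. On $A_v$, we have $\wh G(t|x_0)\ge v-a/2$ there. Hence $R^*\ge(a/8)P_v^{\otimes n}(A_v)$. Under $P_0$, the event $A_v^c$ produces an error of at least $a/2$ at the threshold $v$. Consequently,
\[
R^*\ge\int_{1/4}^{3/8}\frac a2\,P_0^{\otimes n}(A_v^c)\,dv\ge\frac a{16}\Big(\frac12-\frac{8R^*}a\Big),
\]
and $R^*\ge a/48$.
\end{proof}

\end{document}
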